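# The Best Second-Order Cone Approximation of Weighted Power Minimization for Multi-User MISO SWIPT

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how closely a second-order cone program (SOCP) can approximate joint beamforming and power splitting in a multi-user MISO downlink with simultaneous wireless information and power transfer (SWIPT). The objective is a weighted sum of the antenna powers. The constraints of the program may depend arbitrarily on the channels and the receivers, but not on the weights. We show that the best worst-case ratio attainable at polynomial size is an explicit receiver constant κ. It is smaller than 1+1/γ, where γ is the SINR target. An SOCP of quadratic size attains κ on every feasible system. Conversely, if κ>1, then for each fixed ratio below κ there are systems with arbitrarily many users K on which every SOCP with that ratio has size $2^{K^{\Omega(1)}}$. The bound is unconditional and extends to semidefinite programs with small blocks, although the full semidefinite relaxation is exact.**

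***Index Terms*—Simultaneous wireless information and power transfer, power splitting, beamforming, second-order cone programming, extended formulations.**

## I. Introduction

Downlink power minimization under signal-to-interference-plus-noise ratio (SINR) constraints becomes an SOCP once the phases of the beamformers are fixed [1], [2]. The same holds when power is accounted for per antenna [3]. With power splitting receivers, interference also supplies energy, and this argument no longer applies.

Shi, Xu and Li [4] pointed out this obstacle and turned to semidefinite relaxation (SDR). They showed that SDR is tight when each user's SINR multiplier $\lambda_k$ is at least its energy harvesting (EH) multiplier $\mu_k$. Shi, Liu, Xu and Zhang [5] then proved that SDR is always tight. For the interference channel, Shi et al. [6] developed an SOCP relaxation with a sufficient condition for its tightness. These results leave open whether a better chosen SOCP could replace SDR.

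Questions of this type belong to the theory of extended formulations [7]–[9]. The $3\times3$ semidefinite cone has no SOCP representation [10]. Formulations with small semidefinite blocks must be large if they describe the cut polytope [11] or approximate a large semidefinite cone [12]. These theorems concern other sets, and a projection of a hard set can be easy. The recent bounds of [13], [14] apply to all semidefinite programs, so they cannot separate SOCP from an exact SDR.

In this paper, we determine the best ratio for SOCP formulations whose objective carries the antenna weights. It is the quotient

$$\kappa=\frac{\text{least signal power a receiver needs without interference}}{\text{least signal power it needs with the most helpful interference}}.$$

We first show that the relaxation corresponding to the regime $\lambda_k\ge\mu_k$ of [4] has ratio $\kappa$. This relaxation follows the approach of [6], and we do not claim it or its exact case as new. Our main result is the matching lower bound: on suitable channels, no SOCP of polynomial size achieves a smaller constant, whatever auxiliary variables it uses. The proof builds a downlink whose antenna powers encode graph cuts, and then applies the Max-Cut theorem of Kothari, Meka and Raghavendra [15]. We also show that blocks of order $O(J)$ give an exact formulation when only $J$ receivers have $\kappa>1$.

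Section II gives the model and defines a formulation. Section III proves the bounds, Section IV evaluates $\kappa$, and Section V concludes.

*Notations:* Vectors and matrices are set in bold lower and upper case, and $\boldsymbol v(\ell)$ is entry $\ell$ of $\boldsymbol v$. We write $\mathbf A^H$, $\mathbf A^\dagger$ and $\|\mathbf A\|$ for the conjugate transpose, pseudoinverse and spectral norm. The $a$-th unit vector is $\boldsymbol u_a$, with dimension given by the context. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

## II. System Model and Problem Formulation

A base station with $N$ antennas serves $K$ single-antenna users. User $k$ has channel $\boldsymbol h_k$ and beamformer $\boldsymbol v_k$. Its signal and interference powers are

$$s_k=|\boldsymbol h_k^H\boldsymbol v_k|^2,\qquad i_k=\sum_{j\ne k}|\boldsymbol h_k^H\boldsymbol v_j|^2 .$$

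A receiver has four positive parameters: the SINR target $\gamma_k$, the antenna noise power $\sigma_k^2$, the conversion noise power $\delta_k^2$, and the EH target $e_k^2$ (normalized by the conversion efficiency). With splitting ratio $\rho_k\in(0,1)$, the SINR and EH constraints of [4] are

$$s_k/\gamma_k-i_k-\sigma_k^2\ \ge\ \delta_k^2/\rho_k, \tag{1a}$$

$$s_k+i_k+\sigma_k^2\ \ge\ e_k^2/(1-\rho_k). \tag{1b}$$

We assume that (1) is feasible. Antenna $\ell$ radiates power $p_\ell=\sum_k|\boldsymbol v_k(\ell)|^2$. For weights $\boldsymbol\omega\ge0$, define

$$P(\boldsymbol\omega)=\inf\{\boldsymbol\omega^T\boldsymbol p:\ \text{(1) holds for all }k\}. \tag{2}$$

Unit weights give the problem of [4]. For positive weights, (2) is that same problem with channels $\mathrm{diag}(\boldsymbol\omega)^{-1/2}\boldsymbol h_k$.

*Definition 1:* For integers $R,q\ge1$, an $(R,q)$-formulation is a set

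$$\mathcal S=\{\boldsymbol p\in\mathbb R^N:\ \exists\boldsymbol z,\ \ \mathbf F_j(\boldsymbol p,\boldsymbol z)\succeq0\ \ (1\le j\le R),\ \ G(\boldsymbol p,\boldsymbol z)=0\},$$

where $G$ and the $\mathbf F_j$ are affine, and each block $\mathbf F_j$ is real symmetric of order at most $q$. The formulation has *ratio* $\alpha$ if

$$P(\boldsymbol\omega)/\alpha\ \le\ \inf_{\boldsymbol p\in\mathcal S}\boldsymbol\omega^T\boldsymbol p\ \le\ P(\boldsymbol\omega)\qquad\text{for all }\boldsymbol\omega\ge0. \tag{3}$$

The coefficients may depend on the channels and receivers in any way. By taking limits, it suffices to check (3) for positive weights. An SOCP whose cones have total dimension $R$ gives an $(R,2)$-formulation [16]. A conservative program that overestimates $P$ by at most a factor $\alpha$ is also covered, after scaling $\mathcal S$ by $1/\alpha$.

Some data must be kept out of the constraints, since otherwise a one-variable program could store the answer. Both SDR and the classical SOCP use the weights only in the objective, as Definition 1 requires.

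## III. The Optimal Second-Order Cone Approximation

In this section, we compute $\kappa$ and give an SOCP that attains it. We then show that no small formulation does better, and bound the block order needed for exactness.

### A. The Receiver Constant

Fix one receiver and drop its index. Let $\mathcal R$ be the set of pairs $(s,i)\ge0$ that satisfy (1) for some $\rho$.

The pair $(s,0)$ lies in $\mathcal R$ exactly when $s>\gamma\sigma^2$ and $\gamma\delta^2/(s-\gamma\sigma^2)+e^2/(s+\sigma^2)\le1$. Equivalently, $s\ge\bar s$, where

$$\bar s=\frac{\phi+\sqrt{\phi^2-4(1+\gamma)\sigma^2e^2}}{2}-\sigma^2,\qquad \phi=(1+\gamma)\sigma^2+\gamma\delta^2+e^2 .$$

Define

$$s^\star=\frac{\gamma(\delta+e)^2}{1+\gamma},\qquad i^\star=\frac{(e-\gamma\delta)(e+\delta)}{1+\gamma}-\sigma^2,\qquad
\kappa=\begin{cases}\bar s/s^\star,& i^\star>0,\\ 1,& i^\star\le0.\end{cases} \tag{4}$$

*Lemma 1:*

(a) $\mathcal R$ is convex and is preserved by multiplication by any factor at least one.

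(b) Every $(s,i)\in\mathcal R$ satisfies $s>\gamma i$ and $s+i\ge\bar s$.

(c) The minimum of $s$ over $\mathcal R$ is $\bar s/\kappa$. If $i^\star>0$, then $(s^\star,i^\star)\in\mathcal R$ and $\kappa>1$.

(d) $\kappa<1+1/\gamma$, and $\kappa\to1+1/\gamma$ as $e\to\infty$.

*Proof:* The constraints (1) are jointly convex in $(s,i,\rho)$ and survive scaling up $(s,i)$. This gives (a). They also survive replacing $(s,i)$ by $(s+i,0)$, which together with (1a) gives (b).

Adding (1a) and (1b) and applying Cauchy–Schwarz yields

$$(1+1/\gamma)\,s\ \ge\ \frac{\delta^2}{\rho}+\frac{e^2}{1-\rho}\ \ge\ (\delta+e)^2 . \tag{5}$$

Hence $s\ge s^\star$. Equality holds exactly when $\rho=\delta/(\delta+e)$ and both constraints are tight, which forces $i=i^\star$. If $i^\star>0$, this gives $(s^\star,i^\star)\in\mathcal R$ and $\bar s>s^\star$.

If $i^\star\le0$, allow negative $i$ in (1). The resulting convex set contains $(s^\star,i^\star)$. The segment from this point to any $(s,i)\in\mathcal R$ contains a point $(s',0)$ with $s'\le s$. Thus $s\ge\bar s$, which proves (c).

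For $i^\star>0$, part (b) gives $\bar s\le s^\star+i^\star<(1+1/\gamma)s^\star$. The limit in (d) follows from $\bar s\ge e^2-\sigma^2$. ■

Expanding $i^\star\le0$, we see that $\kappa=1$ if and only if

$$\delta e(\gamma-1)+\gamma(\delta^2+\sigma^2)-(e^2-\sigma^2)\ \ge\ 0. \tag{6}$$

*Remark 1:* Proposition 4 of [4] asserts $\lambda_k^*\ge\mu_k^*$ under (6) with its first term doubled. The doubling comes from a missing factor $1/2$ in the derivative in [4, eq. (13)], and it must be removed. For example, take $K=1$, $\|\boldsymbol h\|=1$, $\gamma=3$, $\delta=\sigma=1$ and $e=5$. The doubled condition holds, and the minimum power is $\bar s=15+\sqrt{156}>27$. A dual feasible pair satisfies $\lambda/3+\mu\le1$. If also $\lambda\ge\mu$, its dual value is

$$(\sqrt\lambda+5\sqrt\mu)^2+\lambda-\mu\ \le\ 7\lambda+29\mu\ \le\ 9\lambda+27\mu\ \le\ 27,$$

so it is not optimal.

### B. An SOCP With Ratio κ

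Multipliers $\lambda,\mu$ on (1a) and (1b) act as a multiplier $\lambda-\mu$ on (1a) and a multiplier $\mu$ on the sum of the two constraints. The regime $\lambda\ge\mu$ therefore suggests keeping only (1a) and the first inequality of (5). This leads to

$$\begin{aligned}
\min\ \ &\boldsymbol\omega^T\boldsymbol p\\
\text{s.t.}\ \ &\big\|\big((\boldsymbol h_k^H\boldsymbol v_j)_{j\ne k},\ \sigma_k,\ r_k\big)\big\|\le \gamma_k^{-1/2}\,\mathrm{Re}(\boldsymbol h_k^H\boldsymbol v_k),\\
&\|(r_k,r_k')\|\le(1+1/\gamma_k)^{1/2}\,\mathrm{Re}(\boldsymbol h_k^H\boldsymbol v_k),\\
&r_kt_k\ge\delta_k,\quad r_k't_k'\ge e_k,\quad \|(t_k,t_k')\|\le1,\quad r_k,r_k',t_k,t_k'\ge0,\\
&\textstyle\sum_j|\boldsymbol v_j(\ell)|^2\le p_\ell,\qquad\text{for all }k,\ell .
\end{aligned} \tag{7}$$

This is an SOCP of total cone dimension $O(K(K+N))$.

*Proposition 1:* Let $\kappa=\max_k\kappa_k$. For every feasible system, (7) has ratio $\kappa$. Moreover, any beamformers feasible for (7) satisfy (1), for suitable splitting ratios, after multiplication by $\sqrt\kappa$.

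*Proof:* Given a solution of (1), rotate each $\boldsymbol v_k$ so that $\boldsymbol h_k^H\boldsymbol v_k>0$. Put $t_k=\sqrt{\rho_k}$, $t_k'=\sqrt{1-\rho_k}$, $r_k=\delta_k/t_k$ and $r_k'=e_k/t_k'$. By (1a) and (5), this is feasible for (7) with the same antenna powers.

Conversely, take a feasible point of (7) and put $\rho_k=t_k^2\in(0,1)$. Then (1a) and the first inequality of (5) hold. Let

$$i_k'=s_k/\gamma_k-\sigma_k^2-\delta_k^2/\rho_k\ \ge\ i_k .$$

At $(s_k,i_k')$, constraint (1a) is tight, so (5) implies (1b). Hence $(s_k,i_k')\in\mathcal R_k$. By Lemma 1(a) and (c), both $(\kappa s_k,\kappa i_k')$ and $(\kappa s_k,0)$ lie in $\mathcal R_k$. By convexity, so does $(\kappa s_k,\kappa i_k)$. ■

Table I gives the resulting design.

**TABLE I. SOCP-BASED BEAMFORMING AND POWER SPLITTING**

| Step | Operation |
|---|---|
| Input | Channels, receiver parameters and weights $\boldsymbol\omega>0$ |
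| 1 | Compute $\kappa=\max_k\kappa_k$ from (4), and solve (7) |
| 2 | Multiply the beamformers by $\sqrt\kappa$, and recompute $s_k,i_k$ |
| 3 | Set $\rho_k=\delta_k^2/(s_k/\gamma_k-i_k-\sigma_k^2)$, the least value allowed by (1a) |
| Output | A feasible design of cost at most $\kappa P(\boldsymbol\omega)$ |

### C. Can Any Small Formulation Do Better?

The following proposition is our main result.

*Proposition 2:* Fix receiver parameters with $\kappa>1$, and fix $1\le\alpha<\kappa$. There is $c>0$ such that the following holds for infinitely many $K$. Some system with $K$ such receivers, $N\le2K$ antennas and linearly independent channels admits an $(R,q)$-formulation with ratio $\alpha$ only if

$$q\log_2(R+1)\ \ge\ K^c .$$

In particular, an SOCP with ratio $\alpha$ for this system has total cone dimension at least $2^{K^c/2}-1$.

We need three lemmas. Let $w=(w_{ab})$ be a probability distribution on the pairs $1\le a<b\le n$. For $\boldsymbol x\in\{\pm1\}^n$, put

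$$y_{ab}(\boldsymbol x)=\frac{1-x_ax_b}{2},\qquad w(\boldsymbol x)=\sum_{a<b}w_{ab}\,y_{ab}(\boldsymbol x),\qquad \mathrm{opt}(w)=\max_{\boldsymbol x}w(\boldsymbol x).$$

Averaging over $\boldsymbol x$ shows that $\mathrm{opt}(w)\ge1/2$. For $0<\beta<1$, let $\mathcal W_\beta$ be the set of $w$ with $\mathrm{opt}(w)\le1/2+\beta^3/16$.

We use [15, Corollary 1.3], which builds on [17], in the following form.

> For each $\varepsilon'>0$ there is $c'>0$ such that the following holds for infinitely many $n$. Suppose that a polytope has fewer than $2^{n^{c'}}$ facets and that a linear image of it contains all the vectors $\boldsymbol y(\boldsymbol x)$. Then, for some $w$, the maximum of $\sum w_{ab}y_{ab}$ over this image is at least $(2-\varepsilon')\,\mathrm{opt}(w)$.

*Lemma 2:* Fix $0<\beta<1$ and $0<\varepsilon<1/2$. There is $c_0>0$ such that, for infinitely many $n$, the matrix $1-\varepsilon-w(\boldsymbol x)$, indexed by $\mathcal W_\beta\times\{\pm1\}^n$, has no nonnegative factorization with fewer than $2^{n^{c_0}}$ terms.

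*Proof:* Suppose that the matrix equals $\boldsymbol f(w)^T\boldsymbol\xi(\boldsymbol x)$, with nonnegative vectors of length $r$. After scaling, $\boldsymbol\xi(\boldsymbol x)\in[0,1]^r$. Consider all $(\boldsymbol y,\boldsymbol\xi)$ with entries in $[0,1]$ such that

$$1-\varepsilon-\textstyle\sum w_{ab}y_{ab}=\boldsymbol f(w)^T\boldsymbol\xi\qquad\text{for all }w\in\mathcal W_\beta .$$

This polytope has at most $2r+n^2$ facets, and its projection contains every $\boldsymbol y(\boldsymbol x)$. Its value is at most $1-\varepsilon$ for $w\in\mathcal W_\beta$, and at most $1$ for other $w$. The ratio of this value to $\mathrm{opt}(w)$ is therefore at most $\max\{2-2\varepsilon,\ 2/(1+\beta^3/8)\}<2$. The quoted theorem now bounds $2r+n^2$ from below. ■

The next lemma uses the Gaussian truncation of Charikar and Wirth [18].

*Lemma 3:* For each $w\in\mathcal W_\beta$ there are numbers $\nu_a\ge0$ with $\sum_a\nu_a\le\beta$ such that every Hermitian $\mathbf X\succeq0$ satisfies

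$$\sum_{a<b}w_{ab}\,\mathrm{Re}\,X_{ab}+\sum_a\nu_aX_{aa}\ \ge\ 0 . \tag{8}$$

*Proof:* Let $\mathbf Z\succeq0$ be real with unit diagonal, and let $\boldsymbol\xi$ be a centered Gaussian vector with covariance $\mathbf Z$. Clip its entries to $[-T,T]$, with $T=2/\beta$, to obtain $\bar{\boldsymbol\xi}$. By multilinearity,

$$-\sum w_{ab}\bar\xi_a\bar\xi_b\ \le\ T^2\,(2\,\mathrm{opt}(w)-1)\ \le\ \beta/2 .$$

Since $|\xi_a-\bar\xi_a|\le\xi_a^2/(4T)$, the clipping error has $L^2$ norm at most $1/(2T)$. By Cauchy–Schwarz, $|Z_{ab}-\mathbb E\,\bar\xi_a\bar\xi_b|\le1/T=\beta/2$. Hence $-\sum w_{ab}Z_{ab}\le\beta$.

The maximization over $\mathbf Z$ is a strictly feasible semidefinite program. Its dual solution gives $\sum\nu_a\le\beta$ and (8) for real $\mathbf X$. Taking $\mathbf X=\boldsymbol u_a\boldsymbol u_a^T$ gives $\nu_a\ge0$. The complex case follows because $\mathrm{Re}\,\mathbf X\succeq0$. ■

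The last lemma removes small semidefinite blocks. It combines the rescaling idea of [19] with a polyhedral approximation, in the spirit of [16].

*Lemma 4:* Let $\mathbf M$ have finitely many columns and entries at most one. Suppose that

$$M(w,x)=\sum_{j=1}^R\mathrm{Tr}\big(\mathbf A_j(w)\mathbf B_j(x)\big),$$

with real positive semidefinite factors of order at most $q$. For $0<\varepsilon<1$, the matrix with entries $M(w,x)+\varepsilon$ has nonnegative rank at most $1+R(12Rq/\varepsilon)^q$.

*Proof:* Fix $j$ and compress both factors to the range of $\sum_x\mathbf B_j(x)$. Discard the block if this range is zero. Choose a matrix of maximum determinant in the convex hull of the $\mathbf B_j(x)$. After a congruence of the $\mathbf B_j$ and the inverse adjoint congruence of the $\mathbf A_j$, this matrix is $\mathbf I$. First-order optimality gives $\mathrm{Tr}\,\mathbf B_j(x)\le q$. Since $\mathbf I$ lies in the convex hull, we also have $\mathrm{Tr}\,\mathbf A_j(w)\le1$.

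Let $\tau=\varepsilon/(4Rq)$, and let $\mathcal N$ be a $\tau$-net of the unit sphere with at most $(3/\tau)^q$ points. We claim that $\mathbf B_j(x)+4\tau q\mathbf I$ is a nonnegative combination of the matrices $\boldsymbol a\boldsymbol a^T$, $\boldsymbol a\in\mathcal N$.

To see this, let $\mathbf Z$ be symmetric with $\boldsymbol a^T\mathbf Z\boldsymbol a\ge0$ on $\mathcal N$. Its eigenvalues are at least $-2\tau\|\mathbf Z\|$. Since $2\tau q\le1/2$, its largest eigenvalue is $\|\mathbf Z\|$, and $\mathrm{Tr}\,\mathbf Z\ge\|\mathbf Z\|/2$. Thus

$$\mathrm{Tr}\big(\mathbf Z(\mathbf B_j(x)+4\tau q\mathbf I)\big)\ \ge\ -2\tau q\|\mathbf Z\|+2\tau q\|\mathbf Z\|=0,$$

and Farkas' lemma proves the claim.

It follows that $M(w,x)+4\tau q\sum_j\mathrm{Tr}\,\mathbf A_j(w)$ has a nonnegative factorization with at most $R(3/\tau)^q$ terms. The added quantity depends only on $w$ and is at most $\varepsilon$. One more term raises it to $\varepsilon$. ■

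*Proof of Proposition 2:* We construct a system in which a cut determines a beam that helps certain far users and misses certain near users. If the graph has no large cut, such help is too expensive. A formulation that detects this must also certify that the graph has no nearly perfect cut.

*Step 1: the system.* Put $\Delta=(\bar s/\alpha-s^\star)/4>0$ and $\theta=2+4/\gamma$. Choose $\eta\in(0,1)$, and then $\beta,\zeta\in(0,1)$, so that

$$\eta(\bar s+i^\star)\le\Delta,\qquad i^\star\beta/\eta\le\Delta,\qquad 2\zeta\big(2+(\theta+4)/\eta\big)\le\Delta . \tag{9}$$

Choose $\Lambda\ge1$ with $\bar s/\Lambda^2\le\zeta$. None of these constants depends on $n$. Let $L=\lceil2\theta n/\eta^2\rceil$.

There are $n$ common antennas, and one private antenna for each user. User $k$ has channel

$$\boldsymbol h_k=\Lambda_k\begin{bmatrix}\boldsymbol g_k\\ \boldsymbol u_k\end{bmatrix},\qquad \boldsymbol g_k\in\mathbb R^n,\quad\boldsymbol u_k\in\mathbb R^K .$$

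The users are of three kinds.

- Each pair $a<b$ has one *far* user, with $\boldsymbol g_k=\boldsymbol u_a-\boldsymbol u_b$ and $\Lambda_k=1$.
- Each pair $a<b$ has $L$ *near* users, with $\boldsymbol g_k=\boldsymbol u_a+\boldsymbol u_b$ and $\Lambda_k=\Lambda$.
- There is one *carrier* user, with $\boldsymbol g_k=0$ and $\Lambda_k=1$.

Thus $K=\Theta(n^3)$ and $N=n+K\le2K$. The private antennas make the channels linearly independent.

For $w\in\mathcal W_\beta$, take $\nu$ from Lemma 3 and define weights $\boldsymbol\omega_w$ as follows. For later use, the table also defines a vector $\boldsymbol p^0(\boldsymbol x)$.

| Antenna | Entry of $\boldsymbol\omega_w$ | Entry of $\boldsymbol p^0(\boldsymbol x)$ |
|---|---|---|
| Common antenna $a$ | $4\nu_a/\eta+\eta/n$ | $i^\star/4$ |
| Far user of $ab$ | $w_{ab}$ | $s^\star+(\bar s-s^\star)(1-y_{ab}(\boldsymbol x))$ |
| Each near user of $ab$ | $\theta w_{ab}/(\eta L)$ | $s^\star(1-y_{ab}(\boldsymbol x))$ |
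| Carrier | $0$ | $\bar s$ |

The weights sum to at most $2+(\theta+4)/\eta$.

*Step 2: the true minimum is large.* Consider any solution of (1). Let $\boldsymbol c_j\in\mathbb C^n$ be the common part of $\boldsymbol v_j$. Put $\mathbf C=[\boldsymbol c_1,\dots,\boldsymbol c_K]$ and $\mathbf X=\mathbf C\mathbf C^H$. Common antenna $a$ then radiates $X_{aa}$.

Fix a user $k$. Let $\boldsymbol m=\boldsymbol g_k^T\mathbf C$, and let $\boldsymbol d$ be the row of coefficients of the $K$ beams on its private antenna. That antenna radiates $\|\boldsymbol d\|^2$. The user receives the $K$ beams with amplitudes $\Lambda_k(\boldsymbol m+\boldsymbol d)$, and $\|\boldsymbol m\|^2=\boldsymbol g_k^T\mathbf X\boldsymbol g_k$.

For a far user, Lemma 1(b) gives $\bar s\le\|\boldsymbol m+\boldsymbol d\|^2\le\|\boldsymbol m\|^2/\eta+\|\boldsymbol d\|^2/(1-\eta)$. Hence

$$\|\boldsymbol d\|^2\ \ge\ (1-\eta)\bar s-\boldsymbol g_k^T\mathbf X\boldsymbol g_k/\eta . \tag{10}$$

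For a near user, let a prime denote deletion of entry $k$. The inequality $s_k\ge\gamma i_k$ gives

$$\gamma\|\boldsymbol m'+\boldsymbol d'\|^2\le2|\boldsymbol m(k)|^2+2|\boldsymbol d(k)|^2 .$$

Therefore

$$\|\boldsymbol m\|^2\le|\boldsymbol m(k)|^2+2\|\boldsymbol d'\|^2+2\|\boldsymbol m'+\boldsymbol d'\|^2\le\theta\big(\|\boldsymbol d\|^2+|\boldsymbol m(k)|^2\big).$$

Since $|\boldsymbol m(k)|^2\le2\|\boldsymbol c_k\|^2$, we obtain

$$\theta\|\boldsymbol d\|^2\ \ge\ \boldsymbol g_k^T\mathbf X\boldsymbol g_k-2\theta\|\boldsymbol c_k\|^2 . \tag{11}$$

For the pair $ab$, the near value of $\boldsymbol g_k^T\mathbf X\boldsymbol g_k$ minus the far value is $4\,\mathrm{Re}\,X_{ab}$. Also, $w_{ab}\le1$ and $\sum_k\|\boldsymbol c_k\|^2=\mathrm{Tr}\,\mathbf X$. Substituting (10) and (11) into the weighted power gives

$$\boldsymbol\omega_w^T\boldsymbol p\ \ge\ (1-\eta)\bar s+\frac4\eta\Big(\sum_{a<b}w_{ab}\,\mathrm{Re}\,X_{ab}+\sum_a\nu_aX_{aa}\Big)+\Big(\frac\eta n-\frac{2\theta}{\eta L}\Big)\mathrm{Tr}\,\mathbf X .$$

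The last two terms are nonnegative, by (8) and the choice of $L$. Hence

$$P(\boldsymbol\omega_w)\ \ge\ (1-\eta)\bar s\qquad\text{for all }w\in\mathcal W_\beta. \tag{12}$$

*Step 3: every cut gives a feasible design.* Fix $\boldsymbol x\in\{\pm1\}^n$. Give the carrier's beam the common part $\sqrt{i^\star}\,\boldsymbol x/2$, and power $\bar s$ on the carrier's private antenna. Every other beam uses only its own private antenna. The carrier then has $(s,i)=(\bar s,0)$. Choose the remaining private powers as follows.

- If $y_{ab}=1$, give the far user power $s^\star$ and each near user power $\bar s/\Lambda^2$. Their pairs $(s,i)$ are $(s^\star,i^\star)$ and $(\bar s,0)$.
- If $y_{ab}=0$, give the far user power $\bar s$ and each near user power $s^\star$. Their pairs are $(\bar s,0)$ and $\Lambda^2(s^\star,i^\star)$.

All these pairs lie in $\mathcal R$ by Lemma 1. Let $\hat{\boldsymbol p}(\boldsymbol x)$ be $\boldsymbol p^0(\boldsymbol x)$ with $2\zeta$ added to every entry. It strictly exceeds the power vector of this design in every coordinate.

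Put $D=\bar s-s^\star+\theta s^\star/\eta$ and $P_0=(1-\eta)\bar s/\alpha$. The table gives

$$\boldsymbol\omega_w^T\hat{\boldsymbol p}(\boldsymbol x)-P_0=D\big(1-w(\boldsymbol x)\big)-\Gamma_w, \tag{13}$$

where

$$\Gamma_w=P_0-s^\star-\frac{i^\star\eta}4-\frac{i^\star}{\eta}\sum_a\nu_a-2\zeta\sum_\ell\boldsymbol\omega_w(\ell).$$

This number does not depend on $\boldsymbol x$, and (9) gives $\Gamma_w\ge4\Delta-3\Delta=\Delta$.

*Step 4: a formulation gives a factorization.* This step is the standard duality argument of [7], [8]. Let $\mathcal S$ be an $(R,q)$-formulation with ratio $\alpha$. Then $\mathcal S^+=\mathcal S+\mathbb R_+^N$ is an $(R+N,q)$-formulation.

By the right inequality of (3) and separation, the closure of $\mathcal S^+$ contains every feasible power vector. Thus $\hat{\boldsymbol p}(\boldsymbol x)$ is interior to this closure. Since $\mathcal S^+$ is convex, $\hat{\boldsymbol p}(\boldsymbol x)\in\mathcal S^+$. Fix auxiliary variables $\boldsymbol z(\boldsymbol x)$ that witness this. By (12) and the left inequality of (3), $\boldsymbol\omega_w^T\boldsymbol p\ge P_0$ on $\mathcal S^+$.

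Restrict the system defining $\mathcal S^+$ to the affine hull of its solutions, and take a relative interior solution. Any kernel vector of a block at that solution is a kernel vector on the whole affine hull. Removing these kernels makes the system strictly feasible. Semidefinite duality then gives $\mathbf A_j(w)\succeq0$ and $a_0(w)\ge0$ such that, on the affine hull,

$$\boldsymbol\omega_w^T\boldsymbol p-P_0=a_0(w)+\sum_{j=1}^{R+N}\mathrm{Tr}\big(\mathbf A_j(w)\,\mathbf F_j(\boldsymbol p,\boldsymbol z)\big).$$

Evaluate this identity at $(\hat{\boldsymbol p}(\boldsymbol x),\boldsymbol z(\boldsymbol x))$, add $\Gamma_w-\Delta\ge0$, and divide by $D$. By (13), the matrix $1-\Delta/D-w(\boldsymbol x)$ satisfies the hypothesis of Lemma 4 with $R'=R+N+1$ blocks.

Put $\varepsilon=\Delta/(2D)$. Lemmas 4 and 2 give, for infinitely many $n$,

$$2^{n^{c_0}}\ \le\ 1+R'(12R'q/\varepsilon)^q .$$

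Take $c=c_0/4$. If $q\log_2(R+1)<K^c$, the logarithm of the right side is $O(K^c\log K)$. Since $K=\Theta(n^3)$, this is $o(n^{c_0})$, a contradiction for large $n$. ■

*Corollary 1:* For identical receivers, $\kappa$ is the smallest constant ratio, in the sense of Definition 1, that SOCPs of size polynomial in $K+N$ achieve on all feasible systems. In particular, exact SOCPs of polynomial size exist for all such systems if and only if (6) holds.

*Remark 2:* It is observed in [4] that the SOCP argument fails even for fixed splitting ratios. Our results cover this case too. For fixed $\rho$, set

$$\bar s=\max\Big\{\gamma\Big(\sigma^2+\frac{\delta^2}\rho\Big),\ \frac{e^2}{1-\rho}-\sigma^2\Big\},\qquad s^\star=\frac{\gamma}{1+\gamma}\Big(\frac{\delta^2}\rho+\frac{e^2}{1-\rho}\Big),$$

and $i^\star=s^\star/\gamma-\sigma^2-\delta^2/\rho$. Define $\kappa$ from these values as in (4), and fix $t_k=\sqrt\rho$ and $t_k'=\sqrt{1-\rho}$ in (7). The proofs of Lemma 1(a)–(c) and of Propositions 1 and 2 then apply, using only the first inequality of (5).

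### D. An Exact Formulation When Few Receivers Violate (6)

The next proposition shows that large blocks are needed only when many receivers have $\kappa_k>1$. Its construction is an instance of positive semidefinite completion [20].

*Proposition 3:* If $J$ users of a feasible system have $\kappa_k>1$, there is an $(O(K(K+N)),\,2J+4)$-formulation with ratio one.

*Proof:* Let the columns of $\mathbf U_k$ be $\boldsymbol h_k$ and the channels of these $J$ users. Let $\boldsymbol a$ range over the $N$ unit vectors and the $K$ channels. Introduce variables $\mathbf Z_k\in\mathbb C^{N\times(J+1)}$ and real variables $\pi_k(\boldsymbol a)$. Require that $\mathbf M_k=\mathbf U_k^H\mathbf Z_k$ be Hermitian, and that

$$\begin{bmatrix}\mathbf M_k&\mathbf Z_k^H\boldsymbol a\\ \boldsymbol a^H\mathbf Z_k&\pi_k(\boldsymbol a)\end{bmatrix}\succeq0,\qquad
\Big(\pi_k(\boldsymbol h_k),\ \sum_{j\ne k}\pi_j(\boldsymbol h_k)\Big)\in\mathcal R_k,\qquad p_\ell=\sum_k\pi_k(\boldsymbol u_\ell).$$

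When $\boldsymbol a$ is a column of $\mathbf U_k$, also require that $\pi_k(\boldsymbol a)$ equal the corresponding diagonal entry of $\mathbf M_k$. The complex blocks have real order $2J+4$, and each $\mathcal R_k$ needs $O(1)$ blocks of order two.

A solution of (1) gives a solution of this system through $\mathbf Z_k=\boldsymbol v_k\boldsymbol v_k^H\mathbf U_k$ and $\pi_k(\boldsymbol a)=|\boldsymbol a^H\boldsymbol v_k|^2$.

Conversely, put $\mathbf X_k=\mathbf Z_k\mathbf M_k^\dagger\mathbf Z_k^H\succeq0$. Then $\mathbf U_k^H\mathbf X_k\mathbf U_k=\mathbf M_k$, and Schur complements give $\boldsymbol a^H\mathbf X_k\boldsymbol a\le\pi_k(\boldsymbol a)$. These covariances reproduce all signal powers and the interference at the $J$ users. They can only lower the antenna powers and the interference at the other users.

For a user with $\kappa_k=1$, Lemma 1(c) gives $(s_k,0)\in\mathcal R_k$, so lowering its interference preserves feasibility by convexity. Hence $\{\mathbf X_k\}$ is feasible for SDR, that is, for (1) with each $\boldsymbol v_k\boldsymbol v_k^H$ replaced by $\mathbf X_k\succeq0$. By [5, Proposition 4.1], SDR has a rank-one optimum for total power. Rescaling the channels extends this to all positive weights, which gives (3) with $\alpha=1$. ■

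## IV. Numerical Results

Table II evaluates (4); no simulation is involved. The first row uses the setting of [4], with $\sigma^2=\delta^2=-10$ dBm. The other rows use the setting of [5], with $\sigma^2=-70$ dBm, $\delta^2=-50$ dBm and conversion efficiency $0.5$.

**TABLE II. THE OPTIMAL WORST-CASE RATIO κ, IN dB**

| Setting | γ = 0 dB | γ = 10 dB | γ = 20 dB |
|---|---|---|---|
| [4], $e^2=0$ dBm | 0.72 | 0 | 0 |
| [5], harvested power −20 dBm | 2.82 | 0.24 | 0 |
| [5], harvested power 0 dBm | 2.99 | 0.39 | 0.03 |

In the first setting, (7) is exact for all feasible channels once $\gamma$ exceeds about 3.7 dB. When the EH target is far above $\gamma\delta^2$ and the noise powers, $\kappa$ approaches $1+1/\gamma$. At $\gamma=0$ dB, the unavoidable worst-case gap of a polynomial-size SOCP is then almost 3 dB.

## V. Conclusion

We have determined how well an SOCP of polynomial size can approximate weighted power minimization with power splitting receivers. The relaxation associated with $\lambda_k\ge\mu_k$ achieves the ratio $\kappa$. Any fixed improvement requires, on some channels, either semidefinite blocks of order $K^{\Omega(1)}$ or $2^{K^{\Omega(1)}}$ blocks. Inequality (6) is therefore the exact boundary for the existence of small exact SOCPs.

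The lower bound concerns worst-case channels and a single set of constraints serving all antenna weights. It does not restrict iterative methods that rebuild their constraints for each objective. The best exponent $c$ and the corresponding ratio for random channels remain open.

## References

[1] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, CRC Press, 2001.

[2] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

[3] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[4] Q. Shi, W. Xu, and D. Li, "Joint beamforming and power splitting for multi-user MISO SWIPT system."

[5] Q. Shi, L. Liu, W. Xu, and R. Zhang, "Joint transmit beamforming and receive power splitting for MISO SWIPT systems," *IEEE Trans. Wireless Commun.*, vol. 13, no. 6, 2014. arXiv:1304.0062.

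[6] Q. Shi, W. Xu, T.-H. Chang, Y. Wang, and E. Song, "Joint beamforming and power splitting for MISO interference channel with SWIPT: An SOCP relaxation and decentralized algorithm," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[7] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[9] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," arXiv:1204.0957.

[10] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," arXiv:1610.04901.

[11] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," arXiv:1311.2571.

[12] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080.

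[13] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[14] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[15] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *Proc. ACM STOC*, 2017. Numbering as in arXiv:1610.02704.

[16] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, 2001.

[17] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. ACM STOC*, 2009.

[18] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," in *Proc. IEEE FOCS*, 2004.

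[19] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Math. Program.*, vol. 153, 2015.

[20] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.
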